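# Gradient norms of stochastic first-order methods: exact last-iterate rates via a non-quadratic potential function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first example of Taylor and Bach (2019) is a quadratic potential showing that gradient descent reduces the squared gradient norm of a smooth convex function at rate $1/k^2$. None of their stochastic potentials keeps this term. We ask whether noise destroys the rate or only its proof, and show that it is the proof. For stochastic gradient descent under strong growth with the standard step-size, we obtain the exact worst-case expected squared gradient norm of the last iterate, for every horizon and noise level. It exceeds its noiseless counterpart by a factor smaller than $e$. As a consequence, the last iterate of randomized block-coordinate descent also has rate $1/k^2$, although quadratic potentials provably cannot certify better than $1/k$. For over-parameterized models, a decaying schedule attains the same rate up to a squared logarithm. The analyses rest on one new potential function, built from a Fenchel duality gap.

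## 1 Introduction

We consider the problem of minimizing a smooth convex function $f$ over $\mathbb R^d$ with the iteration
$$x_{k+1}=x_k-\delta_k\,G(x_k;i_k).\tag{SGD}$$
The indices $i_k$ are independent and uniform in a finite set $I$, and $\mathbb E_iG(x;i)=f'(x)$. Randomized block-coordinate descent is the case $G(x;i)=n\,\mathbf U_if'(x)$, where $\mathbf U_1,\dots,\mathbf U_n$ are the projections onto $n$ blocks of coordinates.

Taylor and Bach (2019) analyze such methods by searching for potentials of the form
$$\phi_k(x)=a_k\|x-x_\star\|^2+b_k\|f'(x)\|^2+2c_k\langle f'(x);x-x_\star\rangle+d_k\,(f(x)-f_\star).\tag{Quad}$$
For gradient descent, they find $b_k$ of order $k^2$. In their stochastic theorems, including the one on block-coordinate descent, the gradient term is absent. What remains is the $1/k$ rate implied by function values. This raises a question:

> *When the noise vanishes at the optimum, does the last iterate keep the $1/k^2$ rate in squared gradient norm?*

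There is reason for doubt. The deterministic proof uses the monotonicity of gradient norms. In contrast, a single block-coordinate step can increase the gradient norm, whichever block is drawn.

### 1.1 Preliminaries

We write $f\in\mathcal F_L$ when $f$ is convex with an $L$-Lipschitz gradient. The point $x_\star$ is a minimizer, $f_\star=f(x_\star)$, and $\|x_0-x_\star\|\le R$ with $R>0$. The main noise model is
$$\mathbb E_i\|G(x;i)\|^2\le\sigma^2+\rho\,\|f'(x)\|^2\quad\text{for all }x,\qquad\rho\ge1.\tag{Var}$$
The case $\sigma=0$ is the *strong growth* condition. Block-coordinate descent satisfies it with $\rho=n$.

The *worst case* of a method is the supremum of $\mathbb E\|f'(x_N)\|^2$ over all dimensions, functions, starting points and oracles allowed by the model. In Section 2 and in all proofs we take $L=1$. The general case follows by replacing $(f,G,\sigma,\delta_k)$ with $(f/L,G/L,\sigma/L,L\delta_k)$.

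### 1.2 Contributions

We answer the question positively with a one-step potential that lies outside the family (Quad). Table 1 summarizes the results. The central one is the exact formula of Theorem 3. Proposition 7 shows that leaving (Quad) is necessary: the best certificate in that family misses the true rate by a factor proportional to the number of epochs.

| Setting | Step-size | Worst case of $\mathbb E\lVert f'(x_N)\rVert^2$ | Result |
|---|---|---|---|
| Strong growth | $1/(\rho L)$ | exactly $W_N\big(\frac{\rho LR}{N+\rho}\big)^2$, with explicit $W_N\in[1,e)$ | Theorem 3 |
| (Var) | any schedule below $1/(\rho L)$ | explicit, within a factor $e$ | Theorem 4 |
| Block-coordinate | $1/L$ | between $1$ and $e$ times $\big(\frac{nLR}{N+n}\big)^2$ | Corollary 5 |
| Block-coordinate | $1/L_i$ | $O(N^{-2})$ | Theorem 6 |
| Weak growth | best schedule below $1/(\rho L)$ | $\Theta\big(\frac{\rho^2L^2R^2}{N^2}\ln^2\frac N\rho\big)$ | Theorem 8 |

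*Table 1: Last-iterate guarantees. Over-parameterized models satisfy weak growth with $\rho=1$.*

### 1.3 Prior works

**Gradient norms.** Without noise, the exact bound for step-size $1/L$ is $L^2R^2/(N+1)^2$. It was observed numerically by Taylor and Bach (2019) and proved by Teboulle and Vaisbourd (2023). The argument of Nesterov (2012a) gives the $1/N^2$ order and extends to strong growth, but then only for the best or a randomly chosen iterate. Under additive noise, Allen-Zhu (2018) and Foster et al. (2019) obtain small gradients by recursive regularization, which changes the method. Tamizholi et al. (2026) bound last-iterate gradient norms through cocoercivity. Plane rotations show that this property alone cannot give more than $1/N$. To our knowledge, $1/N$ was the best last-iterate rate available for plain SGD under strong growth and for randomized block-coordinate descent.

**Last iterates of stochastic methods.** Function values are much better understood. See Schmidt and Le Roux (2013) for strong growth, Nesterov (2012b) for coordinate descent, and Attia et al. (2025) and Schliserman and Koren (2026) for interpolation. The closest works are those of Grimmer and Shen (2026) and Condat and Richtárik (2026), which give exact worst-case *function values* under *additive* noise.

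We borrow two ideas from them. The first is to index the potential by the remaining sum of step-sizes, which goes back to Zamani and Glineur (2025). The second is to prove lower bounds with sums of Huber functions, one per noise injection. Their potential, a Moreau envelope, is an auxiliary tool in Appendices D and F.

**Gradient flows.** Our potential was suggested by a classical estimate for convex gradient flows, $\|f'(x_t)\|^2\le\|f'(y)\|^2+\|x_0-y\|^2/t^2$ for all $y$ (Brézis, 1973; Ambrosio et al., 2008). Measuring the failure of a subgradient relation by a Fenchel gap is the idea behind the variational principle of Brézis and Ekeland (1976).

### 1.4 Organization

Section 2 introduces the potential. Section 3 applies it to SGD and block-coordinate descent, and compares it with (Quad). Section 4 treats over-parameterized models. The proofs are in the appendix, and none relies on numerical computation.

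## 2 A potential function for gradient norms

Let $f\in\mathcal F_1$, and define the closed convex function
$$u(z)=\sup_y\Big\{f(y)+\langle f'(y);z-y\rangle+\tfrac12\|f'(y)\|^2\Big\}.$$
The interpolation inequality
$$f(x)\ge f(y)+\langle f'(y);x-y\rangle+\tfrac12\|f'(x)-f'(y)\|^2$$
says precisely that, at $z=x-f'(x)$, the supremum is attained at $y=x$. Hence $u$ is proper and $f'(x)\in\partial u(x-f'(x))$. With $u^*$ the conjugate of $u$, the Fenchel gap $\Gamma(z,p)=u(z)+u^*(p)-\langle z;p\rangle$ therefore satisfies
$$\Gamma\ge0,\qquad\Gamma\big(x-f'(x),f'(x)\big)=0\quad\text{for all }x.\tag{1}$$

For $\tau\ge1$, our potential is
$$\Phi_\tau(x)=\sup_{p\in\mathbb R^d}\Big\{\|p\|^2-\frac2\tau\,\Gamma(x-\tau p,\;p)\Big\}.\tag{2}$$
Informally, $p$ is a candidate for the average gradient over a remaining time $\tau$, and the gap penalizes candidates that $f$ does not support. Unlike (Quad), this potential depends on $f$ far away from $x$.

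**Lemma 1.** *Let $\tau\ge1$.*

1. *We have $\Phi_\tau(x)\le\|x-x_\star\|^2/\tau^2$.*
2. *We have $\Phi_\tau(x)\ge\|f'(y)\|^2$, where $y$ solves $y+(\tau-1)f'(y)=x$. In particular, $\Phi_\tau\ge0$ and $\Phi_1(x)\ge\|f'(x)\|^2$.*
3. *The function $\Phi_\tau-\|\cdot\|^2/\tau^2$ is concave.*

The first two properties handle the two ends of a run, and the third handles the noise. One iteration is described by the following inequality.

**Theorem 2.** *Let $\tau\ge1$ and $s\ge0$ with $s(s-1)\le\tau^2$. Then*
$$\tau^2\,\mathbb E_i\Phi_\tau\big(x-sG(x;i)\big)\le(\tau^2+s-s^2)\,\Phi_{\tau+s}(x)+s\Big(s\,\mathbb E_i\|G(x;i)\|^2-\|f'(x)\|^2\Big).$$

Under strong growth, the last term is nonpositive as soon as $s\le1/\rho$. By Lemma 1(3) and Jensen's inequality, the theorem and the upper bounds below also hold for infinite index sets.

## 3 Worst-case gradient norms under relative noise

### 3.1 Example I: stochastic gradient descent

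Define $W_0=1$ and
$$W_j=\prod_{m=0}^{j-1}\Big(1+\frac{\rho-1}{(\rho+m)^2}\Big).$$

**Theorem 3.** *Let $f\in\mathcal F_L$, assume (Var), and let $\delta_k=1/(\rho L)$. For all $N\ge1$,*
$$\mathbb E\|f'(x_N)\|^2\le W_N\Big(\frac{\rho LR}{N+\rho}\Big)^2+\sigma^2\sum_{j=0}^{N-1}\frac{W_j}{(\rho+j)^2}.$$
*For all values of $N,\rho,\sigma,L,R$, equality is attained in dimension $N+1$ with $|I|=2$. Moreover $W_N<e$, and $\sup_{N,\rho}W_N=e$.*

For $\rho=1$ and $\sigma=0$, we recover $L^2R^2/(N+1)^2$. For general $\rho$, the quantity $(\rho LR/(N+\rho))^2$ is the worst case of noiseless gradient descent with the same step-size. Thus $W_N$ is the exact price of relative noise.

Other schedules obey the same law up to the factor $e$. For positive step-sizes, set
$$\tau_k=1+L\sum_{j=k}^{N-1}\delta_j.\tag{3}$$

**Theorem 4.** *Assume (Var) and $0<\delta_k\le1/(\rho L)$. The worst case of (SGD) lies in $[S,eS]$, where*
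$$S=\frac{L^2R^2}{\tau_0^2}+\sigma^2\sum_{k=0}^{N-1}\Big(\frac{L\delta_k}{\tau_{k+1}}\Big)^2.$$

### 3.2 Example II: randomized block-coordinate descent

We first use the global smoothness constant, as Taylor and Bach do:
$$x_{k+1}=x_k-\tfrac1L\mathbf U_{i_k}f'(x_k).\tag{RBCD}$$

**Corollary 5.** *With $W_N$ computed for $\rho=n$, the iterates of (RBCD) satisfy*
$$\mathbb E\|f'(x_N)\|^2\le W_N\Big(\frac{nLR}{N+n}\Big)^2\le e\,\Big(\frac{nLR}{N+n}\Big)^2.$$
*The worst case is at least $(nLR/(N+n))^2$, and the first inequality is attained for $N=1$.*

Longer steps keep the rate, provided that they decrease $f$ on average.

**Theorem 6.** *Assume (Var) with $\sigma=0$. Let $\delta_k=\delta\le2/L$, with $\theta:=\rho L\delta\ge1$. Suppose that, for some $\alpha\in(0,1]$ and all $x$,*
$$\mathbb E_if\big(x-\delta G(x;i)\big)\le f(x)-\alpha\delta\|f'(x)\|^2.$$
*Then*
$$\mathbb E\|f'(x_N)\|^2\le\frac{800\,\theta}{\alpha^3\delta^2N^2}\Big(R^2+\frac{2\theta}{\alpha L}\big(f(x_0)-f_\star\big)\Big).$$

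We did not optimize the constant. Two cases are of interest.

- **All step-sizes below $2/(\rho L)$.** For $1\le\theta<2$, the descent lemma gives $\alpha=1-\theta/2$. Together with Theorem 4, this covers every constant step-size $\delta<2/(\rho L)$.
- **Blockwise step-sizes $1/L_i$.** Let $L_i$ be the smoothness constant of block $i$. Rescale the blocks so that all $L_i=1$, and let $\Lambda\in[1,n]$ be a global smoothness constant in the new variables. The choice $\Lambda=n$ is always valid (Nesterov, 2012b). Then $\delta=1/n$, $\rho=n$, $\theta=\Lambda$ and $\alpha=1/2$. In the original variables,
$$\mathbb E\sum_{i}\frac{\|\mathbf U_if'(x_N)\|^2}{L_i}\le\frac{6400\,\Lambda n^2}{N^2}\Big(\sum_iL_i\|\mathbf U_i(x_0-x_\star)\|^2+4\big(f(x_0)-f_\star\big)\Big).$$

### 3.3 What quadratic potentials can certify

**Proposition 7.** *Let $n\ge2$ and $N\ge3n$. Let $\phi_0,\dots,\phi_N$ have the form (Quad), with arbitrary real coefficients. Suppose that*
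$$\phi_0(x)\le L^2\|x-x_\star\|^2,\qquad\mathbb E_i\phi_{k+1}\big(x-\tfrac1L\mathbf U_if'(x)\big)\le\phi_k(x),\qquad\phi_N(x)\ge B\|f'(x)\|^2$$
*hold for all $k<N$, all dimensions and partitions into $n$ blocks, all $f\in\mathcal F_L$, all minimizers $x_\star$, and all $x$. Then $B<10N/n$.*

In comparison, Corollary 5 gives the bound $L^2R^2/B$ with $B=(1+N/n)^2/e$.

The reason for the gap is that (Quad) carries only four numbers from one iteration to the next. An adversary may therefore change the function at each step, and repeat a gradient increase that no single convex function can sustain.

## 4 Application to over-parameterized models

Suppose that $G(x;i)=f_i'(x)$, where the functions $f_i\in\mathcal F_L$ share the minimizer $x_\star$. Then the *weak growth* condition (Vaswani et al., 2019)
$$\mathbb E_i\|G(x;i)\|^2\le2\rho L\,\big(f(x)-f_\star\big)\tag{WG}$$
holds with $\rho=1$. In this setting, no method improves on the rate $1/N$ in function values (Woodworth and Srebro, 2021). Squared gradient norms can be almost an order smaller.

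For $\rho\ge1$ and $N\ge2\rho$, define a schedule backwards from $\tau_N=1$ by
$$L\delta_k=\min\{\eta\,\tau_{k+1},\ \gamma\sqrt{\tau_{k+1}}\},\qquad\tau_k=\tau_{k+1}+L\delta_k,\tag{4}$$
where $\eta=(N/\rho)^{2/N}-1$ and $\gamma=1/(2\sqrt{\rho N})$. This is roughly a linear decay followed by a geometric tail. It does not depend on $R$.

**Theorem 8.** *Under (WG), the schedule (4) satisfies $\delta_k\le1/(2\rho L)$, and, for a universal constant $C$,*
$$\mathbb E\|f'(x_N)\|^2\le C\,\frac{\rho^2L^2R^2}{N^2}\ln^2\frac N\rho.$$
*Conversely, for every schedule with $0<\delta_k\le1/(\rho L)$, the worst case under (WG) is at least the same expression with $C=1/16$.*

For over-parameterized models, this rate is optimal among all methods up to the logarithm, by the usual rare-event example. Take $x_0=0$, $x_\star=\pm R$, and $N+1$ components in dimension one. One component is $\frac L2(x-x_\star)^2$ and the others are zero. With probability at least $1/e$, the informative component is never drawn. So for one of the two signs, any output $\hat x$ has $\mathbb E|f'(\hat x)|^2\ge L^2R^2/(e(N+1)^2)$.

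## 5 Conclusion

The $1/k^2$ rate of gradient descent survives relative noise, at a price that can be computed exactly. The proof is still a one-step potential argument, but the potential must leave the quadratic family.

**Block-coordinate constants.** For $N\ge2$, we determine the worst case of (RBCD) only within the factor $W_N$. We do not know whether the factor $\Lambda$ is necessary for step-sizes $1/L_i$.

**Over-parameterized models.** The converse in Theorem 8 uses an oracle that satisfies (WG) but need not come from smooth convex components. Whether SGD needs the logarithm for such components remains open.

## Appendix A. Guide to the proofs

Appendix B establishes the properties of the potential, and Appendix C proves the matching bounds for SGD. Appendices D, E and F treat long steps, block-coordinate descent and weak growth.

Throughout, $L=1$, $s_k=\delta_k$ and $g_k=f'(x_k)$. For $w\ge0$, the Huber function $H_w(t)$ equals $t^2/2$ if $|t|\le w$, and $w|t|-w^2/2$ otherwise. It belongs to $\mathcal F_1$.

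## Appendix B. The potential

Let $g=f'(x)$ and $z=x-g$. Expanding the definition of $\Gamma$ and using $\Gamma(z,g)=0$ gives, whenever $\Gamma(\zeta,p)<\infty$,
$$\Gamma(\zeta,g)+\Gamma(z,p)=\Gamma(\zeta,p)+\langle g-p;\,z-\zeta\rangle.\tag{5}$$

### B.1 Proof of Lemma 1

(1) Apply (5) with $(z,g)=(x_\star,0)$ and $\zeta=x-\tau p$. Its left side is nonnegative, so $\Gamma(\zeta,p)\ge\tau\|p\|^2-\langle p;x-x_\star\rangle$. The expression in (2) is then at most
$$\tfrac2\tau\langle p;x-x_\star\rangle-\|p\|^2\le\|x-x_\star\|^2/\tau^2.$$

(2) Take $p=f'(y)$. Then $x-\tau p=y-f'(y)$, and the gap vanishes by (1).

(3) Let $X$ be a random vector with finite support. For each value of $X$, choose $p$ such that $\Gamma(\zeta,p)<\infty$, where $\zeta=X-\tau p$. Denote expectations by bars, so that $\bar\zeta=\bar X-\tau\bar p$. Convexity of $u$ and $u^*$ gives
$$\Gamma(\bar\zeta,\bar p)\le\mathbb E\,\Gamma(\zeta,p)+\mathbb E\langle\zeta-\bar\zeta;p-\bar p\rangle.$$
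Therefore
$$\begin{aligned}\mathbb E\Big[\|p\|^2-\tfrac2\tau\Gamma(\zeta,p)\Big]&\le\|\bar p\|^2-\tfrac2\tau\Gamma(\bar\zeta,\bar p)+\mathbb E\|p-\bar p\|^2+\tfrac2\tau\mathbb E\langle\zeta-\bar\zeta;p-\bar p\rangle\\&\le\Phi_\tau(\bar X)+\mathbb E\big\|p-\bar p+\tfrac1\tau(\zeta-\bar\zeta)\big\|^2.\end{aligned}$$
The last vector is $(X-\bar X)/\tau$. Taking the supremum over the choices of $p$ yields
$$\mathbb E\,\Phi_\tau(X)\le\Phi_\tau(\bar X)+\mathbb E\|X-\bar X\|^2/\tau^2,\tag{6}$$
which is the claimed concavity. ∎

### B.2 Proof of Theorem 2

Set $g=f'(x)$, $z=x-g$, $T=\tau+s$ and $D=\tau^2+s-s^2\ge0$. We first prove that
$$\tau^2\Phi_\tau(x-sg)+s(1-s)\|g\|^2\le D\,\Phi_T(x).\tag{7}$$

Fix $p$ such that $\Gamma(\zeta,p)<\infty$, where $\zeta=x-sg-\tau p$. Define
$$h=g-p,\qquad p'=\frac{\tau p+sg}{T}=p+\frac sTh,\qquad\hat\Gamma=\frac{\tau\,\Gamma(\zeta,p)+s\,\Gamma(\zeta,g)}{T}.$$
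Then $x-Tp'=\zeta$, and $\Gamma(\zeta,p')\le\hat\Gamma$ by convexity of $\Gamma(\zeta,\cdot)$. We add up three inequalities with nonnegative weights:

- the definition of $\Phi_T(x)$ at the candidate $p'$, with weight $D$:
$$\Phi_T(x)\ge\|p'\|^2-\tfrac2T\hat\Gamma;$$
- $0\ge-\hat\Gamma$, with weight $2s(T-1)/T$;
- $0\ge-\Gamma(z,p)$, with weight $2s\tau/T$.

Since $D+s(T-1)=T\tau$, the sum is
$$D\,\Phi_T(x)\ge D\|p'\|^2-\frac{2\tau}{T}\Big(\tau\Gamma(\zeta,p)+s\Gamma(\zeta,g)+s\Gamma(z,p)\Big).$$
We now use (5), together with $z-\zeta=(T-1)p-(1-s)h$:
$$\begin{aligned}D\,\Phi_T(x)&\ge D\|p'\|^2-\frac{2s\tau}{T}\big\langle h;(T-1)p-(1-s)h\big\rangle-2\tau\Gamma(\zeta,p)\\&=\tau^2\|p\|^2+s(1-s)\|g\|^2+\frac{s\tau^2}{T^2}\|h\|^2-2\tau\Gamma(\zeta,p).\end{aligned}$$
To check the equality, substitute $g=p+h$ and compare the coefficients of $\|p\|^2$, $\langle p;h\rangle$ and $\|h\|^2$. The three comparisons reduce, respectively, to
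$$D=\tau^2+s(1-s),\qquad D-\tau(T-1)=(1-s)T,\qquad(1-s)\big(s^2-(T-\tau)^2\big)=0.$$
Dropping the term in $\|h\|^2$ and taking the supremum over $p$ proves (7).

Finally, (6) gives
$$\tau^2\,\mathbb E_i\Phi_\tau\big(x-sG(x;i)\big)\le\tau^2\Phi_\tau(x-sg)+s^2\big(\mathbb E_i\|G(x;i)\|^2-\|g\|^2\big).$$
Combining this with (7) proves the theorem. ∎

## Appendix C. Stochastic gradient descent

### C.1 Upper bounds

Let $s_k\le1$, take $\tau_k$ from (3), and set $\kappa_k=s_k(1-s_k)/\tau_{k+1}^2$. Since $\tau_k\ge1$, we have $(1-s_k)\tau_k\le\tau_{k+1}$. Hence $\kappa_k\le1/\tau_{k+1}-1/\tau_k$, and
$$\prod_{k=0}^{N-1}(1+\kappa_k)\le e^{1-1/\tau_0}<e.\tag{8}$$

Under (Var) with $s_k\le1/\rho$, Theorem 2 reads
$$\mathbb E\,\Phi_{\tau_{k+1}}(x_{k+1})\le(1+\kappa_k)\,\mathbb E\,\Phi_{\tau_k}(x_k)+s_k^2\sigma^2/\tau_{k+1}^2.$$
As $\tau_N=1$, Lemma 1 gives $\mathbb E\|g_N\|^2\le V_N$, where
$$V_0=R^2/\tau_0^2,\qquad V_{k+1}=(1+\kappa_k)V_k+s_k^2\sigma^2/\tau_{k+1}^2.\tag{9}$$
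By (8), $V_N\le eS$. This is the upper bound of Theorem 4.

For $s_k=1/\rho$, put $j=N-1-k$. Then $s_k/\tau_{k+1}=1/(\rho+j)$ and $\kappa_k=(\rho-1)/(\rho+j)^2$. Unrolling (9) gives the bound of Theorem 3, and (8) gives $W_N<e$.

The numbers $(\rho-1)/(\rho+m)^2$, $m\ge0$, are at most $1/\rho$ and sum to at least $1-1/\rho$. So $\lim_NW_N\to e$ as $\rho\to\infty$.

### C.2 A family of instances

The following construction adapts that of Grimmer and Shen (2026). Let $\mathbf e_0,\dots,\mathbf e_N$ be the canonical basis of $\mathbb R^{N+1}$.

**Lemma 9.** *Let $s_k>0$, $\sigma_k\ge0$, $w_0>0$ and $R\ge\tau_0w_0$. Set*
$$w_{k+1}=\frac{s_k\sigma_k}{\tau_{k+1}},\qquad f(x)=\sum_{l=0}^NH_{w_l}\big(x^{(l)}\big),\qquad x_0=R\,\mathbf e_0.$$
*There is an unbiased oracle with $|I|=2$ that has variance $\sigma_k^2$ at the points reachable at iteration $k<N$, and is exact elsewhere. Along every run,*
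$$x_k^{(0)}=R-(\tau_0-\tau_k)w_0,\qquad\|g_k\|^2=\sum_{l\le k}w_l^2.$$

*Proof.* Let $\mathcal X_k$ be the set of points such that

- $x^{(0)}=R-(\tau_0-\tau_k)w_0$;
- $|x^{(l)}|=\tau_kw_l$ for $1\le l\le k$;
- $x^{(l)}=0$ for $l>k$.

These sets are disjoint, because their values of $x^{(0)}$ differ. Define $G(x;\pm)=f'(x)\pm\sigma_k\mathbf e_{k+1}$ on $\mathcal X_k$ for $k<N$, and $G=f'$ elsewhere.

On $\mathcal X_k$, each coordinate $l\le k$ has absolute value at least $w_l$. Its partial derivative is thus $\pm w_l$, and the remaining partial derivatives vanish. One step reduces $|x^{(l)}|$ by $s_kw_l$ for $l\le k$, and sets $|x^{(k+1)}|=s_k\sigma_k=\tau_{k+1}w_{k+1}$. So the two outcomes of a step from $\mathcal X_k$ lie in $\mathcal X_{k+1}$, and together they reach all of it. Since $\mathcal X_0=\{x_0\}$, the claims follow by induction. ∎

### C.3 Lower bounds in Theorems 3 and 4

Use Lemma 9 with $w_0=R/\tau_0$. Define recursively $B_k=\sum_{l\le k}w_l^2$ and $\sigma_k^2=\sigma^2+(\rho-1)B_k$. The oracle then satisfies (Var) everywhere, and $\|g_N\|^2=B_N$, where
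$$B_0=\frac{R^2}{\tau_0^2},\qquad B_{k+1}=\Big(1+\frac{(\rho-1)s_k^2}{\tau_{k+1}^2}\Big)B_k+\frac{s_k^2\sigma^2}{\tau_{k+1}^2}.$$
Hence $B_N\ge S$. When $s_k=1/\rho$, we have $(\rho-1)s_k^2=s_k(1-s_k)$. The recursion then coincides with (9), so $B_N=V_N$. ∎

## Appendix D. Long steps: proof of Theorem 6

Let $s=\delta\le2$, $K=2\theta/\alpha$ and $A=1+9\theta/\alpha^2$. In this section only, set $\tau_k=A+2+s(N-k)$. Let
$$M_\lambda(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}$$
be the Moreau envelope of $f$. We use the potential
$$\psi_\tau=\Phi_\tau+\frac K{\tau^2}E_\tau,\qquad E_\tau=f-M_{\tau-1}\ge0.$$

Consider one step from $x$ to $x^+$, with $g=f'(x)$, $\tau=\tau_{k+1}$ and $T=\tau_k$. Let $y$ solve $y+(T-1)f'(y)=x$. Then $q:=f'(y)$ is the gradient of $M_{T-1}$ at $x$, and $\|q\|^2\le\Phi_T(x)$ by Lemma 1(2). We have three estimates.

- By Theorem 2 and $\Phi_T\ge0$,
$$\mathbb E\,\Phi_\tau(x^+)\le\Phi_T(x)+\frac s{\tau^2}\big(\Phi_T(x)+\theta\|g\|^2\big).$$
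- Since $M_{\tau-1}\ge M_{T-1}$ and $M_{T-1}$ is convex, $\mathbb E\,M_{\tau-1}(x^+)\ge M_{T-1}(x)-s\langle q;g\rangle$. With the descent assumption, this gives
$$\mathbb E\,E_\tau(x^+)\le E_T(x)-\alpha s\|g\|^2+s\|q\|\|g\|.$$
- By convexity, $E_T(x)\le f(x)-f(y)\le T\|q\|\|g\|$. Since $\tau^{-2}-T^{-2}\le2s/(\tau^2T)$,
$$\frac{E_T(x)}{\tau^2}\le\frac{E_T(x)}{T^2}+\frac{2s}{\tau^2}\|q\|\|g\|.$$

Summing them with weights $1$, $K/\tau^2$ and $K$, and using $K\alpha=2\theta$, we obtain
$$\mathbb E\,\psi_\tau(x^+)\le\psi_T(x)+\frac s{\tau^2}\Big(\Phi_T(x)+3K\|q\|\|g\|-\theta\|g\|^2\Big).$$
Now $3K\|q\|\|g\|-\theta\|g\|^2\le9K^2\|q\|^2/(4\theta)=(A-1)\|q\|^2$. Therefore
$$\mathbb E\,\psi_\tau(x^+)\le\big(1+As/\tau^2\big)\,\psi_T(x).$$
Because $\sum_ks/\tau_{k+1}^2\le\int_A^\infty t^{-2}\,dt=1/A$, it follows that
$$\mathbb E\,\psi_{\tau_N}(x_N)\le e\,\psi_{\tau_0}(x_0)\le e\,\frac{R^2+K(f(x_0)-f_\star)}{s^2N^2}.$$

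The candidate $y=x-f'(x)/2$ in the definition of $M_1$ shows that
$$E_{\tau_N}(x)\ge f(x)-M_1(x)\ge\|f'(x)\|^2/4.$$
Since $\tau_N\le12\theta/\alpha^2$, we get
$$\|g_N\|^2\le\frac{4\tau_N^2}{K}\,\psi_{\tau_N}(x_N)\le\frac{288\,\theta}{\alpha^3}\,\psi_{\tau_N}(x_N).$$
The theorem follows from $288e<800$. ∎

## Appendix E. Block-coordinate descent

Write $x=(\xi,\omega)\in\mathbb R^n\times\mathbb R$, with $\xi_i$ in block $i$ and $\omega$ in block 1. Let $a=(1,\dots,1)/\sqrt n$ and $\nu=(n-1)/n^2$. For $v>0$ and $\lambda\in\{0,1\}$, define
$$f_{v,\lambda}(x)=H_v\big(\langle a;\xi\rangle\big)+\frac\lambda2\big\|\xi-\langle a;\xi\rangle a\big\|^2\in\mathcal F_1,\qquad x_\star=0.$$
Start from $\xi=ta$ with $t\ge(1+1/n)v$. Whichever block is drawn, one step of (RBCD) changes $\langle a;\xi\rangle$ to $t-v/n\ge v$. It also creates a component orthogonal to $a$ of squared norm $\nu v^2$. The squared gradient norm thus goes from $v^2$ to $(1+\lambda\nu)v^2$.

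### E.1 Proof of Corollary 5

The upper bound is Theorem 3 with $\rho=n$ and $\sigma=0$.

For the lower bounds, take $x_0=(Ra,0)$ and $v=nR/(N+n)$. With $\lambda=0$, each step reduces $\langle a;\xi\rangle$ by $v/n$. This quantity stays at least $v$ for $N$ steps, so $\|g_N\|=v$. With $\lambda=1$ and $N=1$, we get $\|g_1\|^2=(1+\nu)v^2=W_1v^2$. ∎

### E.2 Proof of Proposition 7

For a function with $x_\star=0$ and $f_\star=0$, say that $x$ has *state* $(r,\ell,v)$ if
$$\|x\|=r,\qquad\langle f'(x);x\rangle=\ell,\qquad\|f'(x)\|=v,\qquad f(x)=\ell-v^2/2.$$
The value of a potential (Quad) depends only on the state. Every state satisfies $\ell\le vr$, by the Cauchy–Schwarz inequality.

Suppose that $\frac32v^2\le\ell\le vr$, and put $t=\ell/v$. For either value of $\lambda$, the point $(ta,\sqrt{r^2-t^2})$ has state $(r,\ell,v)$ for $f_{v,\lambda}$. By the computation above, all its successors have one and the same state $(r',\ell',v')$, with
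$$v'^2=(1+\lambda\nu)v^2,\qquad\ell'=\ell-v^2/n+\lambda\nu v^2.$$
Indeed, their function value is $\ell-v^2/2-v^2/n+\lambda\nu v^2/2=\ell'-v'^2/2$. The hypothesis of the proposition therefore gives $\phi_{k+1}(r',\ell',v')\le\phi_k(r,\ell,v)$.

Start from $r_0=1$ and $\ell_0=v_0=n/(2N)\le1/6$. Let $J$ be the smallest nonnegative integer such that $(1+\nu)^Jv_0>1/5$. Since $\nu\ge1/(2n)$, we have $(1+\nu)^Nv_0>N\nu v_0\ge1/4$, so $1\le J\le N$. Use $\lambda=0$ for the first $N-J$ transitions and $\lambda=1$ for the last $J$. Then
$$v_k^2\le v_0/5\quad\text{for }k<N,\qquad v_N^2>v_0/5.$$

It remains to check that each transition is allowed. Those with $\lambda=0$ reduce $\ell$ by at most $Nv_0^2/n=v_0/2$ in total. Each one with $\lambda=1$ reduces $\ell$ by $v^2/n^2\le v'^2-v^2$. Hence, for $k<N$,
$$\ell_k\ge v_0/2-v_k^2\ge\tfrac32v_k^2.$$

Chaining the inequalities gives
$$Bv_N^2\le\phi_N(r_N,\ell_N,v_N)\le\phi_0(r_0,\ell_0,v_0)\le1.$$
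Thus $B<5/v_0=10N/n$. ∎

## Appendix F. Weak growth: proof of Theorem 8

### F.1 The schedule

From (4), $\sqrt{\tau_k}\le\sqrt{\tau_{k+1}}+\gamma/2$. Since $N\ge2\rho$,
$$s_k\le\gamma\Big(1+\frac{\gamma N}2\Big)\le\frac1{2\sqrt2\,\rho}+\frac1{8\rho}\le\frac1{2\rho}.$$
The inequality $e^y-1\le2y$ on $[0,1]$ gives $\eta\le4\ln(N/\rho)/N$.

One of the two terms in (4) attains the minimum at least $N/2$ times.

- If it is the first, then $\tau_0\ge(1+\eta)^{N/2}=N/\rho$.
- If it is the second, each such step increases $\sqrt\tau$ by at least $\gamma/3$, because $\gamma\le1\le\sqrt\tau$. Then $\tau_0\ge(\gamma N/6)^2$.

In both cases, $\tau_0\ge N/(144\rho)$.

### F.2 Upper bound

Let $\Delta_k=\mathbb E f(x_k)-f_\star$ and
$$\mu_k=\mathbb E\min_y\Big\{f(y)-f_\star+\frac{\|x_k-y\|^2}{2\tau_k}\Big\},$$
so that $0\le\mu_k\le\Delta_k$. Let $y$ be the minimizer at iteration $k$. Convexity and (WG) give
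$$\tfrac12\mathbb E_{i_k}\|x_{k+1}-y\|^2\le\tfrac12\|x_k-y\|^2-s_k\big(f(x_k)-f(y)\big)+\rho s_k^2\big(f(x_k)-f_\star\big).$$
Using the same $y$ as a candidate at iteration $k+1$, we get
$$\tau_{k+1}\mu_{k+1}\le\tau_k\mu_k-s_k(1-\rho s_k)\Delta_k.\tag{10}$$

We use (10) twice. First, $\Delta_k\ge\mu_k$ gives
$$\mu_{k+1}\le\Big(1+\frac{\rho s_k^2}{\tau_{k+1}}\Big)\mu_k\le\Big(1+\frac1{4N}\Big)\mu_k.$$
As $\mu_0\le R^2/(2\tau_0)$, we have $\mu_k\le R^2/\tau_0$ for all $k\le N$.

Second, $\rho s_k\le1/2$ and $\tau_k\le(1+\eta)\tau_{k+1}$ give
$$\sum_{k=0}^{N-1}\frac{s_k\Delta_k}{\tau_{k+1}}\le2\sum_{k=0}^{N-1}\big(\mu_k-\mu_{k+1}+\eta\mu_k\big)\le2(1+\eta N)\frac{R^2}{\tau_0}.$$

Theorem 2, Lemma 1, (8) and (WG) now yield
$$\mathbb E\|g_N\|^2\le e\Big(\frac{R^2}{\tau_0^2}+2\rho\sum_{k=0}^{N-1}\frac{s_k^2\Delta_k}{\tau_{k+1}^2}\Big)\le e\Big(\frac{R^2}{\tau_0^2}+4\rho\,\eta\,(1+\eta N)\frac{R^2}{\tau_0}\Big).$$
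The bounds of F.1, together with $\ln(N/\rho)\ge\ln2$, complete the proof of the upper bound.

### F.3 Lower bound

Use Lemma 9 with $w_0=R/(2\tau_0)$ and $\sigma_k^2=\rho R^2/(2\tau_0)$. Each Huber function satisfies $2H_w(t)-H_w'(t)^2=2w(|t|-w)_+\ge0$. At reachable points $x_k^{(0)}=(\tau_0+\tau_k)w_0$, so
$$2\big(f(x_k)-f_\star\big)-\|g_k\|^2\ge2\tau_0w_0^2=\frac{R^2}{2\tau_0}.$$
Hence (WG) holds at these points. It also holds elsewhere, where the oracle is exact.

We have $\sum_ks_k/\tau_{k+1}\ge\ln\tau_0$, so the Cauchy–Schwarz inequality gives
$$\|g_N\|^2=\frac{R^2}{4\tau_0^2}+\frac{\rho R^2}{2\tau_0}\sum_{k=0}^{N-1}\frac{s_k^2}{\tau_{k+1}^2}\ge\frac{R^2}{4\tau_0^2}+\frac{\rho R^2\ln^2\tau_0}{2\tau_0N}.$$
The restriction on the step-sizes gives $\tau_0\le2N/\rho$. If $\tau_0\ge\sqrt{N/\rho}$, the second term is at least $\rho^2R^2\ln^2(N/\rho)/(16N^2)$. Otherwise, the first term is at least $\rho R^2/(4N)$, which exceeds the same quantity because $\ln^2t\le4t$ for $t\ge1$. ∎
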